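\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\s{\sigma}
\def\p{\partial}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\P{\mathcal{P}}

\begin{document}

\title{The worst-case error of PDE techniques\\ for mean field spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hamilton-Jacobi and Fourier treatments of the Sherrington-Kirkpatrick model compute the pressure from a Cauchy datum, the pressure of the spins in hierarchical Gaussian fields with the interaction switched off. The resulting Hopf-Lax formula remains an upper bound when the Hamiltonian is restricted to an arbitrary finite subset of a sphere. We determine its worst-case error.

For the ground state energy, one step of replica symmetry breaking is correct within the factor
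$$\kappa=\frac{14\sqrt7-7}{27}=1.1126\ldots,$$
in any dimension, asymptotically as the Gaussian width of the normalized set diverges. No number of further steps lowers this constant, even for subsets of the hypercube. In fact we construct subsets of the hypercube with the same limiting Cauchy data at all steps whose energies have ratio arbitrarily close to $\kappa$, so no other use of the limiting data gives a better upper bound. At fixed inverse temperature $\beta$, the worst additive error over subsets of spheres is asymptotically $\beta^2/16$, for every number of steps.
\end{abstract}

\section{Introduction}

The Parisi solution of the Sherrington-Kirkpatrick (SK) model was established by Guerra \cite{broken} and Talagrand \cite{tal}. Alongside these proofs a mechanical reading of the solution has developed. Guerra \cite{sumrule} observed that the pressure obeys a Hamilton-Jacobi equation up to a remainder of definite sign. In \cite{BDG} each step of replica symmetry breaking (RSB) was turned into a space dimension. Barra, Del Ferraro and Tantari \cite{BDT} then added a vanishing viscosity, linearized the equation by the Cole-Hopf transform, and obtained the replica symmetric (RS) and $1$-RSB pressures from the heat kernel.

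In the scheme of \cite{BDT} the configuration space enters only through the Cauchy datum. For their test case, the Curie-Weiss model, the heat equation is linear and exact, so the scheme is correct on every set of configurations. We ask how much of this survives for the spin glass: how well does the Cauchy datum of an arbitrary set determine its thermodynamics?

For structured sets the answer is known. Mourrat \cite{mourrat} wrote the Parisi formula as a Hopf-Lax formula with infinitely many steps, and conjectured an extension that Mourrat and Panchenko \cite{MP} proved for product reference measures. A recent account of this line of work is \cite{agliari}. For arbitrary sets Guerra's upper bound remains valid, and related general comparisons are studied in \cite{stojnic}. In the converse direction, the best constant we know of for the ground state energy is $\sqrt2$. It comes from the Sudakov-Fernique inequality and Talagrand's positivity principle, and it is the exact loss of the RS formula.

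We find the exact loss at every level. Let $A$ be a finite subset of a sphere of radius $\sqrt N$, let $e(A)$ be its mean ground state energy divided by $N$, and let $e_K(A)$ be the $K$-step bound. We prove that for $K\ge1$ and $\eps>0$
$$e(A)\le e_K(A)\le e_1(A)\le(\kappa+\eps)\,e(A)+C_\eps N^{-1/2},\qquad \kappa=\frac{14\sqrt7-7}{27},$$
and that $\kappa$ cannot be lowered for any $K$. Thus the $1$-RSB formula of \cite{BDT} is already optimal in the worst case. The obstruction lies in the datum itself: two sequences of sets can have the same limiting datum, for all $K$, and energies in a ratio arbitrarily close to $\kappa$.

That a union of sectors can spoil the formula is natural in view of the sup-inf formulas for vector spins \cite{vector}. Our contribution is the sharp size of the effect, together with a converse valid for all sets. The converse relies on Panchenko's ultrametricity theorem \cite{ultra} and on a simple case of his synchronization mechanism \cite{multi}. The use of synchronization to obtain Hamilton-Jacobi inequalities is due to Mourrat \cite{nonconvex}, who works with many steps and in the direction of Guerra's bound. Here it yields an inequality in the opposite direction with a single step.

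The paper is organized as follows. Section 2 fixes the notation and builds a test system with two phases. Section 3 treats fixed temperature, where the RS formula is already optimal in the worst case. Section 4 treats the ground state, first giving the examples and then the matching bound. Section 5 contains comments and open questions.

\section{A test case: two phases and a hidden one}

A \emph{system} is a finite nonempty set $A\subset\{\s\in\mathbb R^d:|\s|^2=N\}$, with $d\ge1$ and $N>0$ arbitrary. It is an \emph{Ising system} if $d=N$ and $A\subset\{-1,1\}^N$. With i.i.d.\ standard Gaussian couplings, put
$$H(\s)=\frac1{\sqrt{2N}}\sum_{i,j\le d}J_{ij}\s_i\s_j,\qquad \E H(\s)H(\s')=\frac N2q^2,\qquad q=\frac{\s\cdot\s'}N .$$
For Ising spins this is the SK Hamiltonian, up to a centered term that does not depend on $\s$. Let $g,g^1,g^2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. The pressure at $t=\beta^2$, the ground state energy and the width are
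$$\alpha_A(t)=\frac1N\E\ln\sum_{\s\in A}e^{\sqrt tH(\s)},\qquad e(A)=\frac1N\E\max_AH,\qquad w(A)=\frac1N\E\max_{\s\in A}g\cdot\s .$$

Given $K\ge0$, weights $0=m_0<m_1<\dots<m_{K+1}=1$ and variances $0=y_0\le y_1\le\dots\le y_{K+1}$, define
$$X_{K+1}=\ln\sum_{\s\in A}\exp\sum_{l=1}^{K+1}\sqrt{y_l-y_{l-1}}\,g^l\cdot\s,\qquad X_l=\frac1{m_l}\ln\E_{l+1}e^{m_lX_{l+1}}\quad(1\le l\le K),$$
where $\E_l$ averages over $g^l$. The \emph{Cauchy datum} is $\psi_A(m,y)=N^{-1}\E X_1$, written $\psi_A(y_1)$ when $K=0$. The Hopf-Lax formula and its ground state version are
$$\P_K(A,t)=\inf_{m,y}\Big\{\psi_A(m,y)-\frac{y_{K+1}}2+\frac t4+\frac1{4t}\sum_{l=1}^{K+1}(m_l-m_{l-1})y_l^2\Big\},$$
$$e_K(A)=\limsup_{t\to\infty}\frac{\P_K(A,t)}{\sqrt t}.$$
For $K=0,1$ the expression in braces is the one obtained in \cite{BDT} at the spatial origin.

Guerra's interpolation \cite{broken} uses only the covariances and the fact that $|\s|$ is constant. Hence every system satisfies
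\be\label{guerra}
\alpha_A(t)\le\P_{K+1}(A,t)\le\P_K(A,t),\qquad e(A)\le e_{K+1}(A)\le e_K(A)\le w(A).
\ee
The last inequality comes from $\P_0(A,t)\le\psi_A(t)$. We also record a scaling property. The substitution
\be\label{scaling}
(A,N,t,y)\mapsto(\lambda A,\lambda^2N,\lambda^{-2}t,\lambda^{-2}y)
\ee
preserves $Nt$, $N\alpha$, $N\psi$, $N\P_K$, $\sqrt N e$, $\sqrt Ne_K$ and $\sqrt Nw$.

Our examples are built from two blocks. Let $n$ be a power of $2$. Let $D\subset\{-1,1\}^n$ consist of the $n$ mutually orthogonal rows of a Hadamard matrix, and let $Q=\{-1,1\}^\ell\times\{1\}^{n-\ell}$, where $\eta=2\ell/n\le1/2$. The first block produces a phase close to the random energy model \cite{rem}. In the second, all overlaps are close to $1$. Fix $\theta\in(0,1)$. For $k\ge1$ put $N=nk$, $j=\lfloor\theta k\rfloor$, $\theta_k=j/k$, and
\be\label{sets}
A_N=Q^k\cup D^k,\qquad B_N=Q^j\times D^{k-j},\qquad A_N'=A_N\cup B_N .
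\ee
The first lemma says that the Cauchy datum does not see $B_N$.

\begin{lemma}\label{hidden}
For every $K,m,y$, both $\psi_{A_N}$ and $\psi_{A'_N}$ converge to $\max(\psi_Q,\psi_D)$ as $k\to\infty$. For every $k$, $K$ and $t>0$,
$$\P_K(A_N,t)\ge\alpha_{B_N}(t),\qquad e_K(A_N)\ge e(B_N).$$
\end{lemma}

\begin{proof}
The recursion is additive over independent blocks and increasing in the set. Thus $\psi_{Q^k}=\psi_Q$, $\psi_{D^k}=\psi_D$, and
$$\psi_{B_N}=\theta_k\psi_Q+(1-\theta_k)\psi_D\le\max(\psi_Q,\psi_D)\le\psi_{A_N}\le\psi_{A'_N}.$$
So $\P_K(A_N,t)\ge\P_K(B_N,t)$, and (\ref{guerra}) gives the two inequalities.

Let $X_l^i$, $i=1,2,3$, be the recursions of the three sets that make up $A'_N$. Bounding an exponential of a maximum by a sum at each level, we get for $A_N'$
$$X_1\le\max_iX_1^i+\ln3\sum_{l=1}^{K+1}m_l^{-1}.$$
Each $X_1^i$ is a $\sqrt{Ny_1}$-Lipschitz function of $g^1$, so it has variance at most $Ny_1$. Hence $\psi_{A'_N}\le\max(\psi_Q,\psi_D)+O(N^{-1/2})$.
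\end{proof}

The interaction, on the other hand, does see $B_N$.

\begin{lemma}\label{values}
Put $\lambda_Q^2=1-\eta/2$ and $\lambda_D^2=(1+\theta)/2-\eta$. As $k\to\infty$,
\begin{align}
\limsup\alpha_{A_N}(t)&\le\max\Big\{\psi_Q(t),\ \frac{\ln n}n+\frac t4\Big\},\label{upa}\\
\limsup e(A_N)&\le\max\Big\{w(Q),\ \sqrt{\frac{\ln n}n}\Big\},\label{upe}\\
\liminf\alpha_{B_N}(t)&\ge\theta\,\psi_Q(\lambda_Q^2t)+(1-\theta)\,\psi_D(\lambda_D^2t),\label{lowa}\\
\liminf e(B_N)&\ge\theta\lambda_Q\,w(Q)+(1-\theta)\lambda_D\,w(D).\label{lowe}
\end{align}
\end{lemma}

\begin{proof}
By Gaussian concentration, the pressure and the energy of $A_N$ exceed the larger of those of $Q^k$ and $D^k$ by $O(N^{-1/2})$. For $Q^k$ use (\ref{guerra}). For $D^k$ use the annealed bound, together with $e\le\inf_t\alpha(t)/\sqrt t$. This proves (\ref{upa}) and (\ref{upe}).

For $\s,\s'\in B_N$ write $1-q=u+v$, where $u$ and $v$ are the contributions of the $Q$-blocks and of the $D$-blocks to $N^{-1}\sum_i(1-\s_i\s'_i)$. Then $0\le u\le\eta$ and $0\le v\le1-\theta_k$, so
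$$1-q^2=u(2-u)+v(2-2u-v)\ge(2-\eta)u+(1+\theta_k-2\eta)v .$$
Now $\E(H(\s)-H(\s'))^2=N(1-q^2)$. So the increments of $H$ dominate those of a linear Gaussian field with variance $1-\eta/2$ per site on the $Q$-blocks and $(1+\theta_k)/2-\eta$ per site on the $D$-blocks. The Sudakov-Fernique comparison holds both for maxima and for logarithms of sums of exponentials \cite[Ch.~7]{versh}. The linear field factorizes over the blocks, and (\ref{lowa}) and (\ref{lowe}) follow.
\end{proof}

\section{The replica symmetric formula at fixed temperature}

\begin{theorem}\label{fixed}
Let $\eps>0$.

(a) There is $C_\eps$ such that, for every system and every $t>0$,
$$\P_0(A,t)\le\alpha_A(t)+\Big(\frac1{16}+\eps\Big)t+\frac{C_\eps}N .$$

(b) For every $t>0$ there are systems $A_N\subset A_N'$, with $N\to\infty$ and with the same limiting Cauchy data for all $K,m,y$, such that
$$\liminf\Big[\min\Big\{\inf_K\P_K(A_N,t),\ \alpha_{A'_N}(t)\Big\}-\alpha_{A_N}(t)\Big]\ge\Big(\frac1{16}-\eps\Big)t .$$
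For some small $t$, depending on $\eps$, they can be taken to be Ising systems.
\end{theorem}

\begin{proof}
(a) We use Talagrand's positivity principle in the form of \cite{pos}. There is a centered perturbation, Gaussian given its random coefficients and of variance at most $C_\eps$, with the following property. After any probability measure on the sphere is tilted by it, the event $q\le-\eps$ has mean probability at most $\eps$.

Add this perturbation to $\sqrt{st}\,H(\s)+\sqrt{(1-s)t/2}\;g\cdot\s$. It changes the pressure by an amount in $[0,C_\eps/2N]$. The $s$-derivative of the perturbed pressure is $\frac t4\langle q(1-q)\rangle\ge-\eps t$, where $\langle\cdot\rangle$ is the quenched average. Thus $\psi_A(t/2)\le\alpha_A(t)+\eps t+C_\eps/N$. The choice $y_1=t/2$ gives $\P_0(A,t)\le\psi_A(t/2)+t/16$.

(b) In (\ref{sets}) take $\theta=1/2$, $\ell=1+\log_2n$ and $t=4\ln2/n$. Set
$$\alpha_*=\frac\ell n\ln2=\frac{\ln n}n+\frac t4 .$$
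Below, $o(t)$ refers to $n\to\infty$ after $k\to\infty$, and $z,z_1,z_2,\dots$ are independent standard Gaussians. We have
$$\psi_Q(y)=\frac\ell n\E\ln2\cosh(\sqrt yz)\in\Big[\alpha_*,\ \alpha_*+\frac{\ell y}{2n}\Big],$$
so (\ref{upa}) gives $\limsup\alpha_{A_N}(t)\le\alpha_*+o(t)$. By orthogonality,
$$n\psi_D(\lambda_D^2t)=\ln n+\E\ln\frac1n\sum_{i\le n}e^{\lambda_D\sqrt{nt}\,z_i}\ge\ln n+\frac38nt-o(1).$$
Here we used that $nt$ is constant and $\lambda_D^2\to3/4$, together with the law of large numbers and Fatou's lemma. Fatou's lemma applies after subtracting the centered lower bound given by Jensen's inequality.

Thus $\psi_D(\lambda_D^2t)\ge\alpha_*+t/8-o(t)$, and (\ref{lowa}) gives $\liminf\alpha_{B_N}(t)\ge\alpha_*+t/16-o(t)$. Fix $n$ large and apply Lemma \ref{hidden}. Any other value of $t$ is reached by the scaling (\ref{scaling}).
\end{proof}

\section{Breaking the replica symmetry: the sharp constant for the ground state}

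At zero temperature, symmetry breaking does improve the worst case. The RS formula gives $e_0(A)=w(A)$, because $\psi_A(y)\ge\sqrt y\,w(A)$ forces $y/t\to1$ in the infimum. On $D^k$ with $n$ large it therefore loses a factor $\sqrt2-o(1)$. Put
$$b=\frac{1+\sqrt7}3,\qquad p=b^2-1=0.4768\ldots$$
The relation $3b^2=2b+2$ gives $1-p=2b(b-1)$, and hence
\be\label{kappa}
\kappa=\frac{14\sqrt7-7}{27}=p+(1-p)\sqrt{1+p}=1+\frac{(1-p)^2}{2b}.
\ee

\begin{theorem}\label{lower}
For every $\eps>0$ there are $G>0$ and Ising systems $A_N\subset A'_N$, with $N\to\infty$ along the multiples of a fixed integer, such that:

(a) $\psi_{A_N}$ and $\psi_{A'_N}$ have the same limit for every $K,m,y$;

(b) $\limsup e(A_N)\le G$ and $\liminf e(A'_N)\ge(\kappa-\eps)G$;

(c) $\liminf\,\inf_Ke_K(A_N)\ge(\kappa-\eps)G$.
\end{theorem}

\begin{proof}
In (\ref{sets}) take $\theta=p$ and $\ell=\lfloor\sqrt{(\pi/2)n\ln n}\rfloor$, and let $G=\sqrt{\ln n/n}$. As $n\to\infty$ we have $\eta\to0$ and
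$$G\ge w(Q)=\frac\ell n\sqrt{\frac2\pi}=(1-o(1))G,\qquad w(D)=\frac1{\sqrt n}\E\max_{i\le n}z_i=(\sqrt2-o(1))G .$$
By (\ref{upe}), $\limsup e(A_N)\le G$. By (\ref{lowe}) and (\ref{kappa}), $\liminf e(B_N)\ge(\kappa-o(1))G$. Fix $n$ large and apply Lemma \ref{hidden}.
\end{proof}

No system does worse than these.

\begin{theorem}\label{upper}
(a) For every $\eps>0$ there is $C_\eps$ such that every system, in any dimension, satisfies
$$e_1(A)\le(\kappa+\eps)\,e(A)+C_\eps N^{-1/2}.$$

(b) Let $A_N,A'_N$ be Ising systems with $N\to\infty$. If $\psi_{A'_N}-\psi_{A_N}\to0$ for all $(m,y)$ with $K=1$, then $\limsup e(A'_N)\le\kappa\limsup e(A_N)$.
\end{theorem}

To prove this we derive a differential inequality opposite to Guerra's, and then integrate it by comparison with two explicit functions.

\subsection*{The zero temperature action}

Fix $\mu>0$. On the cone $\mathcal C=\{z=(t,x_1,x_2):t\ge0,\ 0\le x_1\le x_2\}$ define
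$$Y_z(\s)=\sqrt tH(\s)+\sqrt{x_1}\,g^1\cdot\s+\sqrt{x_2-x_1}\,g^2\cdot\s,$$
$$f_A(z)=\frac1{\mu N}\E\ln\E_2\exp\big(\mu\max_AY_z\big).$$
Then $f_A(t,0,0)=\sqrt t\,e(A)$ and $f_A(0,1,1)=w(A)$. For $\beta>\mu$, $m_1=\mu/\beta$ and $y=(p\beta^2,\beta^2)$,
\be\label{datum}
0\le\beta^{-1}\psi_A(m,y)-f_A(0,p,1)\le\frac{\ln|A|}{\beta N}.
\ee
Inserting these parameters in $\P_1(A,\beta^2)$ and letting $\beta\to\infty$ gives
\be\label{trial}
e_1(A)\le f_A(0,p,1)-\frac\mu4(1-p^2).
\ee

The function $f_A$ is the restriction of a convex function on $\mathbb R^3$ of the \emph{root variables} $(\sqrt t,\sqrt{x_1},\sqrt{x_2-x_1})$, even in each of them. By Gaussian concentration,
$$0\le f_A(z)\le(\sqrt t+\sqrt{x_2})\,w(A)+\frac\mu2(x_2-x_1).$$
Hence every sequence of systems with $N\to\infty$ and bounded $w$ has a subsequence along which $2f_A/\mu$ converges locally uniformly. We call the limit $\phi$ a \emph{limit action}. It is continuous on $\mathcal C$ and convex in the root variables. Write $\p_i=\p/\p x_i$ and
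$$L_0\phi=2\p_t\phi-\p_2\phi,\qquad L_1\phi=2\p_t\phi-\p_1\phi-2\p_2\phi+1 .$$

\begin{proposition}\label{reverse}
Let $\phi$ be a limit action, differentiable at an interior point $z$ of $\mathcal C$. Then, at $z$, we have $-1\le\p_1\phi\le0$ and $\p_2\phi\ge1$, and there is $\rho\in[0,1]$ such that
\be\label{rev}
(1-\rho)L_0\phi+\rho L_1\phi\ge0 .
\ee
\end{proposition}

The proof uses three standard facts. An array $(R_{ll'})$ satisfies the Ghirlanda-Guerra (GG) identities \cite{gg} if, for each $r\ge2$, the law of $R_{1,r+1}$ given $(R_{ll'})_{l,l'\le r}$ is $r^{-1}(\zeta+\sum_{l=2}^r\delta_{R_{1l}})$. Here $\zeta$ is the law of $R_{12}$.

\begin{itemize}
\item[(F1)] \cite[\S3.2]{book}; see \cite{pos} for general configuration spaces. Consider a sequence of countable sets of unit vectors, with scalar product $R$ and random summable weights $W$. Let $h=s\sum_{r\ge1}2^{-r}u_rh_r$, where the $h_r$ are centered Gaussian fields with covariance $R^r$, independent of each other and of $W$. Put $\Phi=\ln\sum We^h$. Suppose that $s\to\infty$ and $\sup_{u\in[0,3]^{\mathbb N}}\E|\Phi-\E\Phi|=o(s^2)$. Then deterministic $u\in[1,2]^{\mathbb N}$ can be chosen along the sequence so that every limit in law of the overlap array of Gibbs samples satisfies GG.

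\item[(F2)] \cite{ultra}, \cite[Ch.~2]{book}. A bounded positive semidefinite array, invariant in law under permutations of the replicas and satisfying GG, obeys $R_{12}\ge0$ and $R_{12}\ge\min(R_{13},R_{23})$ almost surely.

\item[(F3)] \cite[Ch.~2]{book}. Let $(\xi_a)$ be a Poisson process on $(0,\infty)$ of intensity $mx^{-1-m}dx$, with $0<m<1$, and let $v_a=\xi_a/\sum_{a'}\xi_{a'}$. Then $\E\sum v_a^2=1-m$, and $\ln\sum\xi_a$ has finite variance. If $W_a>0$ are i.i.d., independent of $\xi$, and $\E W^m<\infty$, then the point process $(\xi_aW_a)$ has the law of $((\E W^m)^{1/m}\xi_a)$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{reverse}]
\emph{Step 1: regularization.} Fix $\delta>0$ so small that $\beta=\delta^{-3}>\mu$, and put $m=\mu/\beta$. Take a maximal $\delta\sqrt N$-separated subset $\hat A\subset A$. Partition $A$ into cells $A(c)$, $c\in\hat A$, each within distance $\delta\sqrt N$ of $c$. Since $w$ is bounded, Sudakov's minoration \cite[Ch.~7]{versh} gives $\ln|\hat A|\le CN/\delta^2$, with $C$ independent of $N$ and $\delta$.

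Let $(v_a)_{a\in\mathbb N}$ be as in (F3). Let $Y_z(\s,a)$ be $Y_z(\s)$ with $g^2$ replaced by an independent copy for each $a$. With $\gamma=\beta+\ln|A|$, put
$$M_z(c,a)=\gamma^{-1}\ln\sum_{\s\in A(c)}e^{\gamma Y_z(\s,a)}.$$
For two pairs $(c,a)$ and $(c',a')$ define
$$\hat q=c\cdot c'/N,\qquad I=\mathbf 1\{a=a'\},\qquad R=(\hat q+3I)/4 .$$
The kernel $R$ is a scalar product of unit vectors. Let $h(c,a)$ be the perturbation of (F1) for this $R$, with $s=N^{1/3}$, and set
$$\Phi=\ln\sum_{c,a}v_a\,e^{\beta M_z(c,a)+h(c,a)},\qquad\tilde\phi(z)=\frac2{\mu\beta N}\E\Phi .$$
For fixed $u$, the function $\tilde\phi$ is convex in the root variables.

When $h=0$, (F3) gives $\E\Phi=m^{-1}\E\ln\E_2(\sum_ce^{\beta M_z})^m$. The perturbation adds between $0$ and $\frac32N^{2/3}$ to $\E\Phi$. Hence, uniformly in $z$ and $u$,
\be\label{approx}
0\le\frac\mu2\tilde\phi-f_A\le\frac{\ln|\hat A|}{\beta N}+\frac{\ln|A|}{\gamma N}+\frac{3N^{-1/3}}{2\beta}\le C\delta+o(1).
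\ee
In Steps 1 to 3, $o(1)$ refers to $N\to\infty$ at fixed $\delta$.

We check the hypothesis of (F1). We have
$$R^r=(\hat q/4)^r+I\,\big[((\hat q+3)/4)^r-(\hat q/4)^r\big],$$
and the bracket is a polynomial in $\hat q$ with nonnegative coefficients. So $h$ is the sum of a field common to all $a$ and of fields that are i.i.d.\ in $a$.

Condition on $H$, $g^1$ and the common field, and let $\E'$ be the conditional mean. The variables $W_a=\sum_ce^{\beta M_z(c,a)+h(c,a)}$ are then i.i.d. By (F3), $\Phi-m^{-1}\ln\E'W^m$ is a difference of two variables distributed as $\ln\sum\xi_a$. Moreover $m^{-1}\ln\E'W^m$ is an $O(\sqrt N)$-Lipschitz function of the standard Gaussian variables on which we conditioned. Thus $\E|\Phi-\E\Phi|=O(\sqrt N)=o(s^2)$, uniformly in $u$.

The same invariance shows that the Gibbs weights of the index $a$ are, after reordering, distributed as $(v_a)$. So $I=0$ has mean probability exactly $m$.

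\emph{Step 2: the two levels are separated.} Choose $u$ by (F1) at the given point $z$, and keep it fixed when differentiating in $z$. Pass to a subsequence along which the array $R$ converges in law. Its entries lie in $[-\frac14,\frac14]\cup[\frac12,1]$, where $\hat q$ and $I$ are continuous functions of $R$. So the limiting array $\hat q$ also satisfies GG, and (F2) applies to both $R$ and $\hat q$.

Let $\rho\in[0,1]$ be the essential supremum of $\hat q_{12}$ on $\{I_{12}=0\}$. We claim that in the limit, almost surely,
\be\label{sep}
0\le\hat q_{12}\le\rho\ \text{ on }\{I_{12}=0\},\qquad\hat q_{12}\ge\rho\ \text{ on }\{I_{12}=1\}.
\ee
Only the last inequality needs proof. If it fails, then for some $\rho'<\rho$ the GG identities give positive probability to the event
$$\{I_{12}=1,\ \hat q_{12}<\rho',\ I_{13}=0,\ \hat q_{13}>\rho'\}.$$
On this event $R_{12}>R_{13}$. Ultrametricity of $R$ gives $R_{23}=R_{13}$, and so $\hat q_{23}=\hat q_{13}>\rho'$. Ultrametricity of $\hat q$ then gives $\hat q_{12}>\rho'$, a contradiction.

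\emph{Step 3: the derivatives.} Regard $\Phi/\beta$ as a function of the variables $Y_i=Y_z(\s,a)$, where $i=(\s,a)$. Its gradient is a probability vector $\pi$, whose marginal on $(c,a)$ is the Gibbs measure used above. Write $i\sim j$ if $i$ and $j$ have the same $(c,a)$, and let $\pi[i]$ be the mass of this class. Direct differentiation gives
$$\frac{\p^2(\Phi/\beta)}{\p Y_i\p Y_j}=\gamma\pi_i\delta_{ij}-\Gamma_{ij},\qquad\Gamma_{ij}=\beta\pi_i\pi_j+(\gamma-\beta)\mathbf 1_{i\sim j}\frac{\pi_i\pi_j}{\pi[i]} .$$
The measure $\nu=\E\Gamma$ on pairs is nonnegative and has mass $\gamma$. Let $\nu_1$ and $\nu_2$ be its restrictions to $I=0$ and $I=1$. They play the role of the two broken replica averages of \cite{BDT}, and $\nu_1$ has mass $\beta m=\mu$.

The covariance of $Y_z$ is $N[\frac t2q^2+(x_1+(x_2-x_1)I)q]$. Gaussian integration by parts therefore gives
$$2\mu\,\p_t\tilde\phi=\int(1-q^2)\,d\nu,\qquad\mu\,\p_1\tilde\phi=-\int q\,d\nu_1,\qquad\mu\,\p_2\tilde\phi=\mu+\int(1-q)\,d\nu_2 .$$
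In particular $\p_1\tilde\phi\ge-1$ and $\p_2\tilde\phi\ge1$. Also
$$\mu L_0\tilde\phi=-\int q^2d\nu_1+\int q(1-q)\,d\nu_2,\qquad\mu L_1\tilde\phi=\int q(1-q)\,d\nu_1-\int(1-q)^2d\nu_2,$$
and consequently
\be\label{identity}
\mu\big[(1-\rho)L_0\tilde\phi+\rho L_1\tilde\phi\big]=\int q(\rho-q)\,d\nu_1+\int(1-q)(q-\rho)\,d\nu_2 .
\ee

We always have $|q-\hat q|\le2\delta$. The first part of $\nu$ has the fixed mass $\beta$, and (\ref{sep}) applies to it in the limit. The second part is carried by $\{I=1,\hat q=1\}$. So, outside a set of $\nu$-measure $o(1)$, we have $-3\delta\le q\le\rho+3\delta$ on $\{I=0\}$ and $q\ge\rho-3\delta$ on $\{I=1\}$. There the two integrands in (\ref{identity}) are at least $-6\delta$ and $-3\delta(1-q)$, respectively. Hence
\be\label{almost}
\p_1\tilde\phi\le3\delta+o(1),\qquad(1-\rho)L_0\tilde\phi+\rho L_1\tilde\phi\ge-6\delta\,\p_2\tilde\phi-o(1).
\ee

\emph{Step 4: the limit.} Take $\delta_i\to0$. For each $i$ take a system so far along the subsequence that the $o(1)$ terms in (\ref{approx}) and (\ref{almost}) are at most $\delta_i$. We may assume that the systems are taken further and further along the original sequence, and that the corresponding $\rho_i$ converge. By (\ref{approx}), $\tilde\phi_i\to\phi$ pointwise. These functions are convex in the root variables, which are smooth coordinates near $z$, and $\phi$ is differentiable at $z$. Therefore $\nabla\tilde\phi_i(z)\to\nabla\phi(z)$, and all the claims pass to the limit.
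\end{proof}

\subsection*{Integrating the inequality}

Put $\s_*=-\p_1\phi\ge0$ and $\chi=\p_2\phi-1\ge0$. Since $L_1\phi=L_0\phi+\s_*-\chi$, inequality (\ref{rev}) implies
$$(2\p_t-\p_1-\p_2)\phi=L_0\phi+\s_*\ge(1-\rho)\s_*+\rho\chi\ge0 .$$
A limit action is locally Lipschitz inside $\mathcal C$ and continuous on $\mathcal C$. Bounds on its directional derivatives that hold almost everywhere can thus be integrated along all segments of $\mathcal C$. We obtain
\be\label{mono}
\phi(t,x,x)\le\phi(t+2x,0,0),\qquad\phi+x_1\ \text{ is nondecreasing in }x_1 .
\ee

\begin{proposition}\label{compare}
If a limit action satisfies $\phi(t,0,0)\le b\sqrt t$ for all $t\ge0$, then $\phi(0,p,1)\le b+1-p$.
\end{proposition}

\begin{proof}
We work on
$$T=\{z\in\mathcal C:\ t+x_2>1,\ t+2x_2<2\}.$$
This set is bounded, $t>0$ on it, and its closure contains $(0,p,1)$. The comparison functions, modelled on the two phases of Section 2, are
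$$U_Q=b\sqrt{t+x_2}+x_2-x_1,\qquad U_D=\max_{x_1\le v\le x_2}\big\{b\sqrt{t+2v}+x_2-v\big\}.$$

\emph{Interior inequalities.} On $T$ we have
$$L_0U_Q=\frac b{2\sqrt{t+x_2}}-1\le0,\qquad L_1U_Q=0 .$$
The function $F(r)=b\sqrt r-r/2$ is concave, with its maximum at $r=b^2$. Hence
$$U_D=x_2+\frac t2+F(r_1)+F(r_2)-F(b^2),$$
where $r_1=\max(t+2x_1,b^2)$ and $r_2=\min(t+2x_2,b^2)$. Since $F'(b^2)=0$, the function $U_D$ is $C^1$ on $T$, with
$$\p_tU_D=\tfrac12+F'(r_1)+F'(r_2),\qquad\p_1U_D=2F'(r_1),\qquad\p_2U_D=1+2F'(r_2).$$
Thus $L_0U_D=2F'(r_1)\le0$ and $L_1U_D=-2F'(r_2)\le0$.

\emph{Boundary inequalities.} On the face $x_1=x_2$ we have $\phi\le U_D$, by (\ref{mono}). On the face $x_1=0$ we have $U_D\le U_Q$. Indeed, for $0\le v\le x_2$,
$$b\sqrt{t+2v}\le b\sqrt{t+x_2+v}\le b\sqrt{t+x_2}+v,$$
because $b<2$ and $t+x_2>1$.

\emph{Comparison.} Fix $\eps>0$. By mollifying $(r+\eps)_+$, choose a smooth $\Theta$ such that $0\le\Theta'\le1$, $r_+\le\Theta(r)\le r_++\eps$, and $\Theta(r)=r+\eps$ for $r\ge-\eps/2$. Put
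$$U=U_D+\Theta(U_Q-U_D),\qquad\omega=\frac1{t+x_2-1}+\frac1{2-t-2x_2}.$$
The gradient of $U$ is a convex combination of those of $U_Q$ and $U_D$. The operators $L_0$ and $L_1$ are affine in the gradient, so $L_0U\le0$ and $L_1U\le0$. It follows that on $T$, for every $\rho\in[0,1]$,
\be\label{strict}
\big[(1-\rho)L_0+\rho L_1\big](U+\eps\omega)\le-\frac{\eps(1-\rho)}{(t+x_2-1)^2}-\frac{2\eps\rho}{(2-t-2x_2)^2}<0 .
\ee

The function $\Delta=\phi-U-\eps\omega$ tends to $-\infty$ at the two excluded faces, so it attains its maximum over $T$. Suppose that this maximum is positive. Then it is not attained on $x_1=x_2$.

If it is attained at a point with $x_1=0$, then $U=U_Q+\eps$ near that point. By (\ref{mono}), $\Delta$ is nondecreasing in $x_1$ there. So the maximum is also attained at a nearby point with $x_1>0$.

In every case there is a maximizer $z$ interior to $\mathcal C$. At $z$ the function $\phi$, which is convex in the root variables, is touched from above by a $C^1$ function. Therefore $\phi$ is differentiable at $z$, and $\nabla\phi=\nabla(U+\eps\omega)$ there. Now (\ref{strict}) contradicts (\ref{rev}).

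Hence $\Delta\le0$. Letting $\eps\to0$ gives $\phi\le\max(U_Q,U_D)$ on $T$, and by continuity at $(0,p,1)$. At that point $U_Q=b+1-p$. Since $2p\le b^2\le2$, we also have $U_D=1+b^2/2$ there. These two values are equal, because $3b^2=2b+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Consider a sequence of systems with $N\to\infty$, bounded $w$, and $\limsup e(A)\le G$ for some $G>0$. Take $\mu=2G/b$. Every limit action of this sequence satisfies $\phi(t,0,0)\le b\sqrt t$. By Proposition \ref{compare} and (\ref{kappa}),
\be\label{final}
\limsup\Big[f_A(0,p,1)-\frac\mu4(1-p^2)\Big]\le\frac Gb\Big[b+1-p-\frac{1-p^2}2\Big]=\kappa G .
\ee

(a) Suppose the claim fails for some $\eps$. Then there are systems $A_i$ with
$$\sqrt{N_i}\,e_1(A_i)>(\kappa+\eps)\sqrt{N_i}\,e(A_i)+i .$$
By (\ref{guerra}), $\sqrt{N_i}\,w(A_i)>i$. Use (\ref{scaling}) to normalize $w(A_i)=1$. Then $N_i\to\infty$, and along a subsequence $e(A_i)\to e_*\le1$. The first inequality of (\ref{mono}), with $t=0$ and $x=1$, gives $1\le\sqrt2\,e_*$, so $e_*>0$. Now (\ref{trial}) and (\ref{final}), with $G=e_*$, give $\limsup e_1(A_i)\le\kappa e_*$. This is a contradiction.

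(b) Ising systems have $w\le1$ and $\ln|A|\le N\ln2$. Take any $G>\limsup e(A_N)$ and $\mu=2G/b$. Applying (\ref{datum}) with $\beta$ arbitrarily large shows that $f_{A'_N}(0,p,1)-f_{A_N}(0,p,1)\to0$. Apply (\ref{guerra}) and (\ref{trial}) to $A'_N$, and (\ref{final}) to $A_N$. This gives $\limsup e(A'_N)\le\kappa G$, and the claim follows.
\end{proof}

\section{Conclusion and outlooks}

On arbitrary configuration sets, the worst-case factor lost by the Hopf-Lax formula for the ground state energy is $\sqrt2$ at the RS level and $\kappa$ at every level $K\ge1$. The value $\kappa$ is reached with the fixed overlaps $(p,1)$, so only the Parisi weight has to be adapted to the system. Any upper bound computed from the limiting Cauchy data takes the same value on the two systems of Theorem \ref{lower}. It therefore loses at least $\kappa-\eps$ on one of them, whatever viscosity or shock condition it uses. None of this affects the full hypercube, where the Parisi formula is exact.

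The examples have a simple reading in the language of \cite{BDT}. When two phases coexist, the limiting pressure is the larger of two branches. The Curie-Weiss action is minus the pressure, so it acquires a concave corner, which is the kind of shock that vanishing viscosity admits. The spin glass action increases with the pressure, so its corner is convex. The Hopf-Lax solution replaces such a corner by a rarefaction fan, and mixed products like $B_N$ are the phases that would fill the fan if they were present.

Three questions remain open. The constant $C_\eps$ of Theorem \ref{upper} comes from a compactness argument and is not explicit. At a given temperature we have not determined the worst additive error among Ising systems, for which Theorem \ref{fixed} is shown to be sharp only as $t\to0$. Finally, the identity (\ref{identity}) is specific to the quadratic covariance, and we do not know whether one step remains optimal in the worst case for $p$-spin interactions.

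\end{document}
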